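# With New Variables, O(n/log n) Extended Clauses Suffice for Every Linear 0-1 Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Barth showed how to transform a linear 0-1 inequality in $n$ variables into an equivalent set of extended clauses (cardinality constraints) over the same variables. We prove that every such transformation needs $(1-o(1))\binom{n}{\lfloor n/2\rfloor}$ extended clauses in the worst case. We then determine the worst case when new 0-1 variables are allowed: for coefficients of $\ell$ bits it is $\Theta(\min\{\ell,\,n/\log n\})$. In particular, a sublinear number of extended clauses suffices, however large the coefficients are.

For every fixed $\varepsilon>0$, the bound $O(n/\log n)$ can be attained with $O(n^{1+\varepsilon})$ new variables. With polynomially many new variables it can be attained so that the old and the new solutions correspond one to one. In the latter form it extends to systems of up to $n/\log n$ polynomial inequalities of fixed degree.

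## Keywords

pseudo-Boolean constraints, extended clauses, cardinality constraints, 0-1 integer programming, coefficient reduction, detecting matrices.

## 1 Introduction

An extended clause $L_1+\dots+L_s\ge\beta$ requires that at least $\beta$ of its literals are true. A solver built on extended clauses has to translate all other 0-1 constraints into this form, and we ask how many extended clauses the translation needs.

Barth [Bar94, Theorems 3.6 and 4.9] proved that a linear 0-1 inequality is equivalent to the strongest extended clauses of its strict reductions, and he characterized the redundant ones. Closely related reformulations by covers go back to Balas and Jeroslow [BJ72]. The output can be exponentially large. Le Berre et al. [LMMW18] showed that this is unavoidable. Hojny [Hoj20] showed that some knapsack sets need either exponentially many inequalities or exponentially large coefficients. These results concern formulations in the original variables.

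With new variables, one can add the coefficients bit by bit and store the carries. This method is standard in satisfiability solving [ES06, BBR09]. It is also the coefficient reduction of Knop, Pilipczuk and Wrochna [KPW19, Lemma 8] and of Rohwedder and Węgrzycki [RW24, Theorem 4]. For coefficients of $\ell$ bits it gives $O(\ell)$ extended clauses and $O(n\ell)$ new variables. One may assume $\ell=O(n\log n)$, so $O(n\log n)$ extended clauses and $O(n^2\log n)$ variables always suffice. We know of no smaller published bound on the number of extended clauses. The corresponding measure for classical clauses is studied in [KPS26].

The work closest to our method is [KPW19]. It uses detecting matrices [Lin65, CM66] to compress $m$ equations with nonnegative coefficients and bounded right-hand sides into $O(m/\log m)$ equations. This gain disappears when the sides of an equation take polynomially many values, as they do in the carry equations.

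We prove the following.

- Without new variables, the worst case is $(1-O(\log^3 n/n))\binom{n}{\lfloor n/2\rfloor}$ extended clauses. This is asymptotically the same as for classical clauses (Theorem 3.1).
- With new variables, the worst case for $\ell$-bit coefficients is $\Theta(\min\{\ell,n/\log n\})$ (Theorem 7.1). Bitwise addition is thus optimal up to $\ell=n/\log n$, and longer coefficients cost only a constant factor more.
- Any $k$ polynomial inequalities of fixed degree can be expressed by $O(k+n/\log n)$ extended clauses with polynomially many new variables, such that each solution extends in exactly one way. The construction takes randomized polynomial time (Theorem 5.3).
- For one linear inequality and fixed $\varepsilon>0$, there is a formulation with $O(n/\log n)$ extended clauses and $O(n^{1+\varepsilon})$ new variables, in which extensions need not be unique (Theorem 6.3). For this number of clauses, the number of variables and the total length are worst-case optimal up to a factor $O(n^{\varepsilon})$ (Prop. 7.2).

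Our results concern size. Barth's output is also prime, and we make no such claim for ours.

The main step is to produce polynomially many copies of each of $n$ variables with only $O(n/\log n)$ extended clauses in total. Once the copies are present, an equation with polynomially bounded coefficients costs two extended clauses. We then reduce an arbitrary inequality to $O(n/\log n)$ such equations.

Sect. 2 fixes the notation, and Sect. 3 treats the case without new variables. The copies are constructed in Sect. 4, and large coefficients are removed in Sect. 5. Sect. 6 reduces the number of new variables. Lower bounds follow in Sect. 7 and open questions in Sect. 8.

## 2 Preliminaries

All variables range over $\{0,1\}$ unless stated otherwise. A *literal* is $x_i$ or $1-x_i$. An *extended clause* is an inequality $L_1+\dots+L_s\ge\beta$ with integer $\beta$ and literals on distinct variables. Extended clauses are therefore the linear inequalities with coefficients in $\{-1,0,1\}$ and integer right-hand side. We call a linear form or equation with such coefficients a *unit form* or *unit equation*. A unit equation amounts to two extended clauses.

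A *polynomial inequality* is written as $p(x)\ge1$, where $p$ is multilinear with integer coefficients. Logarithms have base 2. The bracket $[\,\cdot\,]$ denotes the truth value of a statement.

**Definition 2.1** An *encoding* of a set $S$ of constraints in the variables $x$ is a set $S'$ of extended clauses in $x$ and new variables $y$, such that $x$ satisfies $S$ if and only if $(x,y)$ satisfies $S'$ for some $y$. It is *faithful* if this $y$ is always unique. Its *length* is its number of literal occurrences.

We use three published results.

- **(F1)** [MTT61] Every linear 0-1 inequality in $n$ variables is equivalent to one whose coefficients and right-hand side are integers of $O(n\log n)$ bits.
- **(F2)** [FT87] Given $c\in\mathbb Z^\sigma$, one can compute in polynomial time a vector $c'\in\mathbb Z^\sigma$ with entries of $O(\sigma^3)$ bits such that $c\cdot v$ and $c'\cdot v$ have the same sign for all $v\in\{0,1\}^\sigma$.
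- **(F3)** [YI65] Linear 0-1 inequalities in $n$ variables have at least $2^{n(n-1)/2}$ different solution sets.

We also use Hoeffding's inequality. If the $\xi_i$ are independent, have mean 0 and lie in intervals of length $\lambda_i$, then
$$\Pr\Big(\Big|\sum_i\xi_i\Big|\ge s\Big)\le2\exp\Big(-2s^2\Big/\sum_i\lambda_i^2\Big).$$

Implied constants may depend on parameters that are called fixed. In asymptotic upper bounds we assume that $n$ is large, since $2^n$ classical clauses always suffice.

For completeness we recall the known bitwise encoding.

**Proposition 2.2** A linear 0-1 inequality with integer coefficients of absolute value less than $2^\ell$ has an encoding with $2\ell-1$ extended clauses.

PROOF: Using literals, we make all coefficients nonnegative. Binary expansion brings the inequality into the form $\sum_{t<\ell}2^ts_t\ge0$. Here $s_t$ is a sum of literals plus an integer constant, and the constant is 0 or 1 for $t<\ell-1$.

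Put $\gamma_0=0$ and $\gamma_{t+1}=\lfloor(\gamma_t+s_t)/2\rfloor$ for $t<\ell-1$. Then $0\le\gamma_t\le n+1$, and the inequality holds if and only if $\gamma_{\ell-1}+s_{\ell-1}\ge0$. Let $Y_0=0$, and for $1\le t<\ell$ let $Y_t$ and $Y'_t$ be sums of $n+1$ new variables each. The extended clauses
$$Y_{t+1}\le Y'_{t+1},\qquad Y_{t+1}+Y'_{t+1}\le Y_t+s_t\qquad(0\le t<\ell-1)$$
force $Y_t\le\gamma_t$ for all $t$ and allow equality throughout. We add $Y_{\ell-1}+s_{\ell-1}\ge0$. ∎

## 3 Transformation without New Variables

We first determine the worst case in Barth's setting. Let $e_0(n)$ be the least number such that every linear 0-1 inequality in $n$ variables is equivalent to at most $e_0(n)$ extended clauses in the same variables.

**Theorem 3.1**
$$\Big(1-O\Big(\frac{\log^3n}{n}\Big)\Big)\binom n{\lfloor n/2\rfloor}\le e_0(n)\le\binom n{\lfloor n/2\rfloor}.$$

PROOF:

[a] For the upper bound, negate variables so that all coefficients are nonnegative. One classical clause for each maximal non-solution then suffices. The maximal non-solutions form an antichain, so Sperner's theorem applies.

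[b] For the lower bound, choose $q\in\{\lceil\log n\rceil,\lceil\log n\rceil+1\}$ such that $n-q=2h$ is even. Put $c_i=i+1$ for $i\le q$, put $c_i=1$ for $i>q$, and let $d=\lfloor\frac12\sum_{i\le q}c_i\rfloor$. Consider the inequality $c\cdot x\ge d+h+1$ and the set of non-solutions
$$\mathcal A=\{x:\ c\cdot x=d+h,\ (x_1,\dots,x_q)\ne(1,\dots,1)\}.$$
We show that a valid extended clause is violated by at most one member of $\mathcal A$.

Raising variables to 1 preserves solutions. Deleting the negative literals from a valid extended clause therefore leaves it valid and only strengthens it. So let the clause be $\sum_{i\in E}x_i\ge\beta$, and let $x\in\mathcal A$ violate it. Let $Z=\{i:x_i=0\}$.

Raising any variable of $Z$ gives a solution. Hence $Z\subseteq E$ and $|Z|=|E|-\beta+1$. Moreover $c_i\ge c_j$ for all $i\in E\setminus Z$ and $j\in Z$. Otherwise, exchanging the values of $x_i$ and $x_j$ would give a solution that violates the clause.

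Suppose that a second member of $\mathcal A$, with zero set $Z'$, violates the clause. Since $|Z|=|Z'|$, there are $i\in Z\setminus Z'$ and $i'\in Z'\setminus Z$. Then
$$c_{i'}\ge\max_{j\in Z}c_j\ge c_i\ge\max_{j\in Z'}c_j\ge c_{i'}.$$
So $c_i=c_{i'}=\max_{j\in Z}c_j\ge2$. This is impossible, because the coefficients greater than 1 are distinct.

It remains to count $\mathcal A$. For $v\in\{0,1\}^q$ let $\delta(v)=d-\sum_{i\le q}c_iv_i$. The mean of $\delta(v)^2$ is $O(q^3)$. For $|\delta|\le h$ we have
$$\binom{2h}{h+\delta}=\binom{2h}h\prod_{i=1}^{|\delta|}\Big(1-\frac{2i-1}{h+i}\Big)\ge\binom{2h}h\Big(1-\frac{\delta^2}h\Big).$$
Summing over $v\ne(1,\dots,1)$ gives $|\mathcal A|\ge2^q\binom{2h}h\big(1-2^{-q}-O(q^3/n)\big)$. Finally, $2^q\binom{2h}h\ge\binom n{\lfloor n/2\rfloor}$ by Vandermonde's identity. ∎

## 4 Packing Unit Equations

In this section we show that, after an initial expense of $O(n/\log n)$ extended clauses, an equation with polynomially bounded coefficients costs no more than a unit equation.

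### 4.1 The Packing Lemma

The following lemma adapts the inclusion-exclusion construction behind detecting matrices [Lin65, CM66].

**Lemma 4.1** Let $F_1,\dots,F_b$ be lists of at most $\sqrt b$ unit forms each, with repetitions allowed. Assume that no variable occurs in two different lists. Then there is a system $\operatorname{pack}(F_1,\dots,F_b)$ of at most $4b$ unit equations such that, under every assignment:

[a] If all forms vanish, the system holds.

[b] If the system holds and all forms in $F_{j+1},\dots,F_b$ vanish, then the sum of the forms in $F_j$ vanishes.

PROOF: Choose $q$ with $2b\le2^q<4b$. At least $b$ subsets of $\{1,\dots,q\}$ have $q/2$ or more elements. Let $T_1,\dots,T_b$ be distinct sets of this kind, in order of nondecreasing size. Each has at least $\sqrt b$ subsets. We can therefore write the entries of $F_j$ as $f_{j,V}$ with distinct indices $V\subseteq T_j$. We put $f_{j,V}=0$ for unused $V$. The system is
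$$\sum_{i=1}^b(-1)^{|U\cap T_i|}f_{i,U\cap T_i}=0\qquad(U\subseteq\{1,\dots,q\}).\tag{1}$$
Each equation contains at most one form from each list, so it is a unit equation. Statement [a] is clear.

For [b], multiply (1) by $(-1)^{|U|}$ and sum over $U\subseteq T_j$. The summands with $i>j$ vanish by assumption. For $i<j$ there is an element $t\in T_j\setminus T_i$, and the contributions of $U\setminus\{t\}$ and $U\cup\{t\}$ cancel. What remains is $\sum_{V\subseteq T_j}f_{j,V}=0$. ∎

**Example 4.2** The mechanism is visible for $q=2$ and the sets $\{1\},\{2\},\{1,2\}$. Let $f_s=y_s-x$ and $g_s=y'_s-x'$ for $s\le2$, and let $e_s=y''_s-x''$ for $s\le4$. Then (1) reads
$$f_1+g_1+e_1=0,\quad -f_2+g_1-e_2=0,\quad f_1-g_2-e_3=0,\quad -f_2-g_2+e_4=0.$$
Adding these with signs $+,-,-,+$ gives $y''_1+\dots+y''_4=4x''$, so all $e_s$ vanish. Next we obtain $y'_1+y'_2=2x'$ and $y_1+y_2=2x$. Four unit equations have produced eight copies.

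### 4.2 Copies and Products

Lemma 4.1 spends about one equation per list, so a list has to serve about $\log n$ variables. Let $M=2^r$ with $M^4\le\sqrt b$. Consider $b$ *blocks* of variables $z_{j,0},\dots,z_{j,r-1}$, and let $u_j=\sum_i2^iz_{j,i}$ be the *value* of block $j$. Throughout, $u$ ranges over $0,\dots,M-1$.

**Lemma 4.3** There are at most $5b$ unit equations in $z$ and new variables $h_{j,u}$ that hold if and only if $h_{j,u}=[u=u_j]$ for all $j,u$.

PROOF: For each $i<r$, let $F_j$ contain $2^i$ times the form
$$z_{j,i}-\sum_{u:\text{ bit }i\text{ of }u\text{ is }1}h_{j,u}.$$
Take $\operatorname{pack}(F_1,\dots,F_b)$ together with the equations $\sum_uh_{j,u}=1$. The intended assignment satisfies them.

For the converse, use downward induction on $j$. By Lemma 4.1[b] we have $u_j=\sum_uu\,h_{j,u}$. Exactly one $h_{j,u}$ equals 1, so $h_{j,u}=[u=u_j]$. All forms of $F_j$ then vanish, and the induction continues. ∎

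The next lemma uses that a distribution with variance zero is concentrated at one point. This use of convexity is in the spirit of Behrend [Beh46].

**Lemma 4.4** Let $\kappa\in\{1,M\}$. Let $A_{j,u}$ and $A'_{j,u,s}$ $(1\le s\le\kappa)$ be possibly empty sums of distinct variables, with no variable in two of the sums. There are at most $12b$ unit equations with the following property. Suppose that an assignment satisfies

- $A_{j,u}=0$ for all $j$ and all $u\ne u_j$, and
- if $\kappa=M$, also $A'_{j,u_j,s}\le A_{j,u_j}$ for all $j,s$.

Then it satisfies the equations if and only if $A'_{j,u,s}=A_{j,u}$ for all $j,u,s$.

PROOF: For $e=0,1,2$, let $F^e_j$ contain each form $A'_{j,u,s}-A_{j,u}$ exactly $u^e$ times, where $0^0=1$. These lists have length at most $M^4$. Take the three systems $\operatorname{pack}(F^e_1,\dots,F^e_b)$. They hold if all the equalities hold.

Conversely, assume that the systems hold and that the equalities are known for all blocks after $j$. Lemma 4.1[b] gives
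$$\sum_{u,s}u^e\,(A'_{j,u,s}-A_{j,u})=0\qquad(e=0,1,2).$$
Combining these and using $A_{j,u}=0$ for $u\ne u_j$, we obtain
$$\sum_{u,s}(u-u_j)^2A'_{j,u,s}=0.$$
Thus $A'_{j,u,s}=0$ for $u\ne u_j$. The case $e=0$ now says $\sum_sA'_{j,u_j,s}=\kappa A_{j,u_j}$. This is the remaining equality if $\kappa=1$. If $\kappa=M$, no summand exceeds $A_{j,u_j}$, so all summands equal it. ∎

Let the variables $z$ be partitioned into groups, called *words*. A *term* is any function of $z$ with values in $\{0,1\}$, possibly constant.

**Theorem 4.5** Fix integers $C,D\ge1$ and $\varepsilon>0$. Let $z$ consist of at most $Cn$ variables, in words of at most $\omega\le C\log n$ variables. Let $\mu_1,\dots,\mu_\tau$ be terms that depend on at most $D$ words each. Consider $m$ equations
$$\sum_{i=1}^\tau g_{t,i}\,\mu_i(z)=0\qquad(1\le t\le m)$$
with integers $|g_{t,i}|\le\Delta$, where $\tau$ and $\Delta$ are positive integers at most $n^C$. This system has a faithful encoding with
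$$2m+O(n/\log n)\ \text{ extended clauses and }\ O\big(2^{D\omega}n^\varepsilon(n+\tau\Delta)\big)\ \text{ new variables.}$$
It can be computed in polynomial time from the $g_{t,i}$ and the truth tables of the terms on their words.

PROOF: Put $r=\lfloor\min\{1/10,\varepsilon/(2D)\}\log n\rfloor$, $M=2^r$ and $b=\lceil Cn/r\rceil$. Then $b=O(n/\log n)$, $M^4\le\sqrt b$ and $M^{2D}\le n^\varepsilon$.

List the variables word by word. Pad the list to length $br$ with new variables, and fix these to 0 by one unit equation. Cut the list into $b$ blocks. Each term depends on at most $E=D(\lfloor\omega/r\rfloor+2)=O(1)$ blocks. For each $i$, choose distinct blocks $j(i,1),\dots,j(i,E)$ that determine $\mu_i$. Let
$$N_{p,j}=\Delta\cdot|\{i:j(i,p)=j\}|,\qquad N_j=\sum_pN_{p,j}.$$

[a] *Indicators.* Introduce the $h_{j,u}$ by Lemma 4.3.

[b] *Copies.* We produce at least $N_j$ copies of each $h_{j,u}$ in rounds $t=0,1,\dots$. Generation 0 is $h_{j,u}$ itself. Block $j$ takes part in round $t$ if $M^t<N_j$. In that case $A_{j,u}$ is the sum of the $M^t$ copies of generation $t$, and each of $A'_{j,u,1},\dots,A'_{j,u,M}$ is a sum of $M^t$ new variables. For the other blocks all sums are empty.

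The hypotheses of Lemma 4.4 with $\kappa=M$ follow from the earlier equations. The equations of the lemma therefore say exactly that these $M^{t+1}$ new variables equal $h_{j,u}$. They form generation $t+1$. Since $N_j\le\tau\Delta\le n^{2C}$, there are $O(1)$ rounds.

[c] *Products.* Introduce variables $y_{i,a,v}$ for $1\le i\le\tau$, $1\le a\le\Delta$ and $v\in\{0,\dots,M-1\}^E$. For each $p\le E$, apply Lemma 4.4 with $\kappa=1$. Here $A_{j,u}$ is a sum of $N_{p,j}$ copies of $h_{j,u}$, and $A'_{j,u,1}$ is the sum of all $y_{i,a,v}$ with $j(i,p)=j$ and $v_p=u$. We claim that the resulting equalities $A'_{j,u,1}=A_{j,u}$, taken for all $p$, are equivalent to
$$y_{i,a,v}=\big[v=(u_{j(i,1)},\dots,u_{j(i,E)})\big]\quad\text{for all }i,a,v.\tag{2}$$
Clearly (2) implies them. Conversely, those with $u\ne u_j$ force all variables to 0 that are 0 in (2). This leaves $\tau\Delta$ variables. Summing the equalities for $p=1$ shows that their sum is $\sum_jN_{1,j}=\tau\Delta$. So they all equal 1.

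[d] *The equations.* Let $Y_{i,a}$ be the sum of the $y_{i,a,v}$ over the block values $v$ at which $\mu_i$ is 1. By (2) we have $Y_{i,a}=\mu_i(z)$, and these sums have no variable in common. Replacing $g_{t,i}\mu_i$ by $\operatorname{sign}(g_{t,i})\sum_{a\le|g_{t,i}|}Y_{i,a}$ turns each given equation into one unit equation.

Steps [a] to [c] use $O(b)$ unit equations, and they extend every assignment of $z$ in exactly one way. The padding and [a] use $O(nM)$ variables. Step [b] uses at most $2M^2\sum_jN_j=2M^2E\tau\Delta$ variables. Step [c] uses $\tau\Delta M^E\le\tau\Delta\,2^{D\omega}M^{2D}$. ∎

## 5 Eliminating Large Coefficients

We now bring arbitrary inequalities into the form required by Theorem 4.5. On the way we may add only $O(n)$ variables, which in general is too few to store the slack of an inequality.

### 5.1 From Inequalities to One Congruence

We guess the scale at which the sign of $p(x)$ is decided. This is the idea by which Hansen and Podolskii [HP10] write a threshold function as a disjoint union of equations. We then reduce modulo a random prime, as Harnik and Naor [HN10] do for subset sum.

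**Lemma 5.1** Fix $C,D\ge1$. Let $S$ consist of $k\le n/\log n$ inequalities $p(x)\ge1$ of degree at most $D$ in $n$ variables. Let all coefficients have absolute value less than $2^\ell$, where $\ell\le n^C$. Let $J$ be the least power of two with $J\ge\max\{2,k\ell/n\}$. Then there are $O(n)$ new variables $x'$, a modulus $P\le2^{O(n)}$, and an integer combination $F(z)=\sum_{i=1}^\tau a_i\mu_i(z)$ of terms in $z=(x,x')$ such that:

[a] If $x$ satisfies $S$, exactly one $x'$ has $F(x,x')\equiv0\pmod P$. Otherwise none has.

[b] Each term depends on at most $D+1$ words, and each word has at most $\log J$ variables.

[c] We have $\tau=O(kJn^D)$, and under every assignment $O(kn^D)$ terms equal 1.

These data can be computed in randomized polynomial time with failure probability at most $2^{-n}$.

PROOF: Put $B=2^{\lceil n/k\rceil}$, so that $B^J\ge2^\ell$. Let $\sigma=(n+1)^D$, which bounds the number of monomials. Take one polynomial $p=\sum_\mu c_\mu\mu$ of $S$, with its constant monomial included, and define
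$$p_i=\sum_\mu\lfloor c_\mu/B^i\rfloor\,\mu .$$
At every 0-1 point we have
$$p_0=p,\qquad p_J\le0,\qquad 0\le p_i-Bp_{i+1}\le\sigma(B-1).\tag{3}$$
In particular, $p_{i+1}\ge1$ implies $p_i\ge1$. Hence $p(x)\ge1$ holds if and only if $p_i(x)\ge1>p_{i+1}(x)$ for some $0\le i<J$, and this $i$ is unique. For this $i$, (3) gives $1\le p_i(x)<\sigma B$ and $-\sigma<p_{i+1}(x)\le0$.

Introduce nonnegative binary numbers $\iota,\alpha,\alpha'$ with $\log J$, $\lceil\log(\sigma B)\rceil$ and $\lceil\log\sigma\rceil$ new variables, respectively. The equations
$$\sum_{i<J}[\iota=i]\,p_i(x)-1-\alpha=0,\qquad\sum_{i<J}[\iota=i]\,p_{i+1}(x)+\alpha'=0\tag{4}$$
have exactly one solution $(\iota,\alpha,\alpha')$ if $p(x)\ge1$, and none otherwise. Doing this for all $k$ inequalities takes $k(n/k+O(\log n))=O(n)$ variables.

Each $\iota$ forms one word, and every other variable is a word by itself. The terms are the products $[\iota=i]\mu(x)$, the bits of the numbers $\alpha$ and $\alpha'$, and the constant 1. This gives [b] and [c].

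Let $F_0,\dots,F_{2k-1}$ be the left-hand sides of all equations (4). Let $\Gamma$ be one more than the sum of the absolute values of all their coefficients, and put $F=\sum_e\Gamma^eF_e$. If $F(z)=0$, then all $F_e(z)$ vanish, since the first nonzero one would be divisible by $\Gamma$.

Let $\nu=O(n)$ be the number of variables in $z$. The values of $F$ have $n^{O(1)}$ bits, so its nonzero values have at most $2^\nu n^{O(1)}$ prime divisors altogether. There are at least $2^{\nu+2n}/(\nu+2n)$ primes below $2^{\nu+2n}$. A random one among them divides some nonzero value with probability at most $n^{O(1)}2^{-2n}$. Every prime $P$ that divides none satisfies [a]. Testing $O(n^2)$ random numbers for primality finds a random prime, except with probability $2^{-2n}$. ∎

### 5.2 Carries

We check the congruence digit by digit. Let $K\ge2$ and $T$ be integers with $K^T>2^{n+1}P$. For $0\le t\le T$, choose numbers
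$$f_{t,i}\in(-1,1)\quad\text{with}\quad f_{t,i}\equiv K^ta_i/P\pmod1.\tag{5}$$
Then $g_{t,i}=Kf_{t,i}-f_{t+1,i}$ is an integer with $|g_{t,i}|\le K$. Put $f_t(z)=\sum_if_{t,i}\mu_i(z)$. We call $f(z)=(f_0(z),\dots,f_T(z))$ the *carry vector*. Since $f_t(z)\equiv K^tF(z)/P\pmod 1$, the carry vector is integral if and only if $P$ divides $F(z)$.

**Lemma 5.2** A vector $\gamma\in\mathbb Z^{T+1}$ with $|\gamma_T|\le2^n$ satisfies
$$\sum_ig_{t,i}\,\mu_i(z)=K\gamma_t-\gamma_{t+1}\qquad(0\le t<T)\tag{6}$$
if and only if $\gamma=f(z)$.

PROOF: Put $\delta_t=f_t(z)-\gamma_t$. Then (6) says that $\delta_{t+1}=K\delta_t$ for all $t<T$. This holds if $\gamma=f(z)$. Conversely, it implies
$$|\delta_0|=|\delta_T|/K^T\le(\tau+2^n)/K^T<1/P.$$
Since $P\delta_0$ is an integer, $\delta_0=0$, and so all $\delta_t$ vanish. ∎

**Theorem 5.3** Fix $D\ge1$. Every set of $k\ge1$ polynomial 0-1 inequalities of degree at most $D$ in $n$ variables, with arbitrary integer coefficients, has a faithful encoding with $O(k+n/\log n)$ extended clauses and $k\,n^{O(1)}$ new variables. It can be computed in randomized polynomial time with failure probability at most $k2^{-n}$.

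PROOF: We split the set into groups of at most $n/\log n$ inequalities and encode the groups with disjoint sets of new variables. It thus suffices to treat $k\le n/\log n$.

Applying (F2) to each coefficient vector, we may assume $\ell=n^{O(1)}$. Apply Lemma 5.1. Take $K=n$ and the least admissible $T$, so that $T=O(n/\log n)$. In (5) choose $f_{t,i}\in[0,1)$. Then $0\le f_t(z)<\tau$.

Write each $\gamma_t$ in binary with $\lceil\log\tau\rceil=O(\log n)$ new variables, each of which is a word and a term by itself. These are $O(n)$ variables in total. By Lemmas 5.1 and 5.2, a solution $x$ extends in exactly one way to a solution of (6), and no other $x$ extends.

The system (6) has $O(n/\log n)$ equations, polynomially many terms and polynomially bounded coefficients. Its words have $O(\log n)$ variables. Theorem 4.5 completes the proof. ∎

## 6 Reducing the Number of New Variables

Even for one linear inequality, the carries in Theorem 5.3 can have size $n$ or more, and their copies then require more than $n^2$ variables. We avoid this in two steps. We first make the carry vector short in the Euclidean norm, and then write all short vectors with small coefficients. Both steps use randomized rounding [RT87].

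**Lemma 6.1** Let $k=D=1$ in Lemma 5.1, and let $T=O(n)$. The numbers in (5) can be chosen such that $\|f(z)\|_2=O(n)$ for all $z$.

PROOF: Let $\theta$ be the fractional part of $K^ta_i/P$. Independently for all $t,i$, choose $f_{t,i}=\theta-1$ with probability $\theta$, and $f_{t,i}=\theta$ otherwise. The mean of $f_{t,i}$ is 0.

Fix $z$. By Lemma 5.1[c], at most $C_1n$ terms equal 1, where $C_1$ is a constant. Put $X_t=f_t(z)^2/(C_1n)$. Hoeffding's inequality gives $\Pr(X_t\ge s)\le2e^{-2s}$, and so
$$\mathbb E\,e^{X_t}\le1+\int_0^\infty2e^{-s}\,ds=3.$$
The $X_t$ are independent. Hence $\Pr(\sum_tX_t\ge\lambda)\le3^{T+1}e^{-\lambda}$.

Take $\lambda=2(T+1)+\nu$, where $\nu=O(n)$ is the number of variables in $z$. The last probability is then less than $2^{-\nu}$. So some choice satisfies $\|f(z)\|_2^2\le C_1n\lambda=O(n^2)$ for all $z$. ∎

The first part of the next proof is an elementary form of Kashin's argument [Kas77].

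**Lemma 6.2** Fix $C\ge1$ and $0<\delta<1$. Let $m$ be a power of two with $n/\log n\le m\le Cn/\log n$. There is an integer matrix $G$ with $m$ rows, $O(n)$ columns and entries of absolute value at most $n^\delta$, such that every $\gamma\in\mathbb Z^m$ with $\|\gamma\|_2\le Cn$ equals $Gy$ for some 0-1 vector $y$.

PROOF: Choose powers of two $m=h_1>\dots>h_R=1$ with $h_s/h_{s+1}\le n^\delta$ and $R=O(1)$. Let $H_s$ be the $m\times m$ block diagonal matrix whose blocks are Hadamard matrices of order $h_s$. Then $H_sH_s^{\mathsf T}=h_sI$, and we take $H_R=I$.

[a] We claim that for some $N=O(n)$ there is a matrix $H_0\in\{-1,1\}^{m\times N}$ with two properties:

1. $\|H_0^{\mathsf T}\lambda\|_1\ge Cn$ for all $\lambda\in\mathbb R^m$ with $\|\lambda\|_2=1$.
2. All entries of $H_1^{\mathsf T}H_0$ have absolute value at most $\sqrt m\log n$.

Choose $H_0$ uniformly at random with $N=C'n$. For every constant $C'$, property 2 holds with probability $1-o(1)$ by Hoeffding's inequality.

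Fix a unit vector $\lambda$. Its inner product $X$ with a column satisfies $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\Pr(|X|\ge1/2)\ge3/16$. Except with probability $2e^{-N/128}$, at least $N/8$ columns have $|X|\ge1/2$, and then $\|H_0^{\mathsf T}\lambda\|_1\ge N/16$.

The unit sphere has a net of radius $1/(32\sqrt m)$ with at most $(1+64\sqrt m)^m=e^{O(n)}$ points. If $C'$ is large enough, the last bound holds on the whole net with probability $1-o(1)$. Passing from any unit vector to the nearest net point changes $\|H_0^{\mathsf T}\lambda\|_1$ by at most $N/32$. With $C'\ge32C$, property 1 follows.

[b] For $0\le s<R$ put $W_s=H_{s+1}^{-1}H_s$. By property 2, the rows of $W_0$ have Euclidean norm at most $\sqrt{N/m}\,\log n\le n^{\delta/2}$. For $s\ge1$, the rows of $W_s$ have norm $\sqrt{h_s/h_{s+1}}\le n^{\delta/2}$.

Given a real vector $v$, round its coordinates independently and without bias to adjacent integers. Hoeffding's inequality, applied to the $m$ rows, shows that some rounding $\hat v$ satisfies
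$$\|W_s(v-\hat v)\|_\infty\le n^{\delta/2}\log n.\tag{7}$$

[c] The support function of the convex set $H_0[-1,1]^N$ is $\|H_0^{\mathsf T}\lambda\|_1$. By property 1, this set contains the ball of radius $Cn$. So $\gamma=H_0v_0$ for some $v_0\in[-1,1]^N$.

For $s=0,\dots,R-1$, choose $\hat v_s$ as in (7) and put $v_{s+1}=W_s(v_s-\hat v_s)$. Then $H_sv_s=H_s\hat v_s+H_{s+1}v_{s+1}$, and therefore
$$\gamma=H_0\hat v_0+\dots+H_{R-1}\hat v_{R-1}+v_R.$$
In particular, $v_R$ is integral. The entries of $\hat v_0$ lie in $\{-1,0,1\}$, and we write each as the difference of two 0-1 variables. The $Rm$ entries of $\hat v_1,\dots,\hat v_{R-1},v_R$ have absolute value at most $n^\delta$. We write each as the difference of two binary numbers of $\lfloor\delta\log n\rfloor+1$ bits.

This gives $\gamma=Gy$, where $G$ does not depend on $\gamma$. It has $2N+O(m\log n)=O(n)$ columns and entries of absolute value at most $n^\delta$. ∎

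**Theorem 6.3** Fix $\varepsilon>0$. Every linear 0-1 inequality in $n$ variables has an encoding with $O(n/\log n)$ extended clauses and $O(n^{1+\varepsilon})$ new variables. Its length is $O(n^{2+\varepsilon}/\log n)$.

PROOF: Let $\delta=\min\{\varepsilon,1\}/4$. By (F1) we may assume $\ell=O(n\log n)$. Lemma 5.1 with $k=D=1$ then gives $J=O(\log n)$ and $\tau=O(n\log n)$.

Put $K=\lceil n^\delta\rceil$. Let $m=T+1$ be the least power of two with $m\ge n/\log n$ and $K^T>2^{n+1}P$. Then $m=O(n/\log n)$. Choose the $f_{t,i}$ by Lemma 6.1. Choose $G$ by Lemma 6.2, with $C$ so large that every integral carry vector has the form $Gy$.

Substitute $\gamma=Gy$ in (6), with $O(n)$ new variables $y$. Every $y$ gives $|\gamma_T|=O(n^{1+\delta})\le2^n$. By Lemmas 5.1 and 5.2, $x$ extends to a solution of the resulting system if and only if it satisfies the inequality.

This system has $O(n/\log n)$ equations in $O(n)$ variables. It has $O(n\log n)$ terms and coefficients of size $O(n^{2\delta})$. Each term depends on at most two words of at most $\log J$ variables. Theorem 4.5, with $\delta$ in place of $\varepsilon$, gives an encoding with $O(n/\log n)$ extended clauses and
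$$O\big(J^2\cdot n^\delta\cdot n\log n\cdot n^{2\delta}\big)=O(n^{1+\varepsilon})$$
new variables. The length is at most the number of clauses times the total number of variables. ∎

## 7 Optimality

We now give the matching lower bounds. Let $e(n,\ell)$ be the least number such that every linear 0-1 inequality in $n$ variables, with integer coefficients of absolute value less than $2^\ell$, has an encoding with at most $e(n,\ell)$ extended clauses. The number of new variables is not restricted.

**Theorem 7.1** Uniformly for $n\ge2$ and $\ell\ge1$,
$$e(n,\ell)=\Theta\big(\min\{\ell,\ n/\log n\}\big).$$

PROOF: The upper bound follows from Prop. 2.2 and Theorem 5.3.

For the lower bound, let $m=e(n,\ell)$ and $q=\lfloor n/2\rfloor$. For $c\in\{0,\dots,2^\ell-1\}^q$, consider the inequality $c\cdot x\ge c\cdot x'$ with $x,x'\in\{0,1\}^q$. Fix an encoding with $m$ extended clauses, adding tautologies if necessary. Let $A\in\{-1,0,1\}^{m\times q}$ be the matrix of the coefficients of $x$.

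We first show that
$$v\in\{-1,0,1\}^q,\quad Av=0\quad\Longrightarrow\quad c\cdot v=0.\tag{8}$$
Otherwise we may assume $c\cdot v>0$. Write $v=v^+-v^-$ with 0-1 vectors $v^+$ and $v^-$. Then $(v^+,v^+)$ is a solution and $(v^-,v^+)$ is not. But $Av^+=Av^-$, so values of the new variables that satisfy the encoding at the first point also satisfy it at the second. This proves (8).

For each $A$, fix an inclusion-maximal set $I$ of columns whose subset sums are pairwise different. Each coordinate of a subset sum takes at most $q+1$ values. Hence $|I|\le m\log(q+1)$.

If $j\notin I$, maximality gives a vector $v\in\{-1,0,1\}^q$ supported on $I\cup\{j\}$ with $v_j=1$ and $Av=0$. By (8), $c_j$ is determined by $A$ and the $c_i$ with $i\in I$. Counting the vectors $c$, we obtain
$$2^{\ell q}\le3^{mq}\cdot2^{\ell m\log(q+1)}.$$
One of the two factors is at least $2^{\ell q/2}$. Therefore
$$m\ge\min\Big\{\frac{\ell}{2\log3},\ \frac q{2\log(q+1)}\Big\}.\qquad∎$$

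**Proposition 7.2**

[a] If every linear 0-1 inequality in $n$ variables has an encoding with $O(n/\log n)$ extended clauses and at most $N$ new variables, then $N=\Omega(n\log n)$.

[b] Some linear 0-1 inequality in $n$ variables has only encodings of length $\Omega(n^2/\log n)$.

PROOF:

[a] On $V=n+N$ variables there are at most $3^V(V+2)\le9^V$ inequivalent extended clauses. So $m$ extended clauses describe at most $9^{Vm}$ solution sets, and (F3) gives $Vm=\Omega(n^2)$.

[b] After renaming the new variables, an encoding of length at most $\Lambda$, where $\Lambda\ge n$, can be written with $O(\Lambda\log\Lambda)$ bits. If all inequalities have such encodings, (F3) gives $\Lambda\log\Lambda=\Omega(n^2)$. ∎

## 8 Conclusion

Over the original variables, a linear 0-1 inequality can require $(1-o(1))\binom n{\lfloor n/2\rfloor}$ extended clauses. With new variables the worst case drops to $\Theta(n/\log n)$, and to $\Theta(\ell)$ for coefficients of $\ell\le n/\log n$ bits. The bound $O(n/\log n)$ is reached by a faithful encoding of polynomial size, and also by an encoding with $O(n^{1+\varepsilon})$ new variables.

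We do not know whether one encoding can have both properties. We also do not know whether the random prime in Lemma 5.1 can be avoided in a polynomial-time construction. Finally, our encodings are not designed for unit resolution. It remains open how many extended clauses are needed if unit resolution is to detect every fixed literal.
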